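# A Sharp Threshold for Uniqueness of Gradient Flow in Wide ReLU and Leaky ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convergence proofs often speak of *the* gradient flow of a ReLU-type network, trusting random initialization to make it well defined. This article measures how often that trust is justified. For one hidden layer of width $m$, output scale $m^{-\gamma}$ and Gaussian initialization, the probability that the flow branches is of order $m^{3\gamma-2}$ when $\gamma<2/3$, and tends to one when $\gamma>2/3$. The upper bound holds for almost every dataset on an initial time interval independent of the width, and for all of training on an open set of datasets. The lower bound holds under an explicit condition that most high-dimensional random datasets satisfy. Below the threshold the flow is unique but not invertible: the law of the trained weights loses $(D+o(1))m^\gamma$ dimensions, with $D$ explicit.

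**Keywords:** gradient flow · uniqueness · activation boundaries

## 1 Introduction

Before asking where gradient flow (GF) ends, one would like to know that it has only one way to go. For piecewise linear activations this is not automatic, because the gradient jumps across activation boundaries.

Jakhmola (2025, Lemma 2.1) constructs the flow by solving the equation in one piece of parameter space and continuing into the next. The lemma asserts that the solution is almost surely unique and that the flow is a diffeomorphism off a null set. It is then used to carry almost sure properties of the neural tangent kernel (NTK) through training. However, the vector field in the next piece can point back at the boundary, and both assertions can fail. We ask the quantitative question that remains: *how likely is the flow to branch, and how many dimensions does it destroy?*

**Theorem 1.1 (Informal theorem).** *Train a ReLU or leaky ReLU network with one hidden layer of width $m$ and output scale $m^{-\gamma}$ from Gaussian initialization. Under the conditions of Theorem 3.1, GF branches with probability of order $m^{3\gamma-2}$ if $1/2\le\gamma<2/3$, and with probability tending to one if $2/3<\gamma\le1$. In the first range, the law of the trained weights has codimension $(D+o(1))m^\gamma$.*

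The exponent has a simple origin. Neurons move by about $\varepsilon=m^{\gamma-1}$, so a fraction $\varepsilon$ of them get caught in valleys of the loss along activation boundaries. If the output weight of a caught neuron changes sign, its valley becomes a ridge, and the neuron can fall to either side. A sign change requires an output weight of size $\varepsilon$. Such a neuron is slow, so it must start within $\varepsilon^2$ of the boundary. This gives $m\varepsilon^3$ candidates. The main work is to show that nothing else causes branching more often.

**Applicability of the results.** The range of $\gamma$ runs from the NTK scaling $1/2$ to the mean-field scaling $1$. All $\gamma<1$ share the same limiting kernel (Chizat et al., 2019; Luo et al., 2021). The transition therefore lies inside the lazy regime, and the limiting predictions do not reveal it.

### 1.1 Comparison with Previous Works

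| Paper | Setting | Conclusion |
|---|---|---|
| E and Wojtowytsch (2020); Min et al. (2024) | One neuron, started on a boundary | Examples of non-uniqueness |
| Lyu et al. (2021) | Leaky ReLU, separable data | Non-branching is assumed |
| Eberle et al. (2021) | Inputs with a density | Uniqueness in a class of solutions |
| Boursier et al. (2022) | ReLU, orthogonal inputs | Global solutions with $\sigma'(0)=0$ |
| Crăciun and Ghoshdastidar (2025) | Discrete gradient descent | Null sets have null preimages, for almost every step size |
| This paper | Finite data, Gaussian initialization | Branching threshold and dimension loss |

Motion along a discontinuity is classical (Filippov, 1988). It appears for ReLU networks in Williams et al. (2019) and Wang and Ma (2023). Lyu et al. (2021) identify ridges as a source of branching. The loss of determinism when an attracting surface turns repelling is known in nonsmooth dynamics (Jeffrey, 2011). Our kernel estimate follows Du et al. (2019).

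**What is new.** To our knowledge, neither the probability of branching nor the dimension of the trained law has been determined before. Our **major contributions** are:

- matching bounds on the probability of branching, with critical exponent $2/3$;
- the leading term of the dimension loss, which shows that the non-singularity of gradient descent does not survive the passage to GF.

## 2 Setup and Preliminaries

Fix $\alpha\in[0,1)$ and $\sigma(z)=\max(z,\alpha z)$. Fix data $(X_i,y_i)\in\mathbb R^N\times\mathbb R$, $i\le n$, with $N\ge3$ and any three or fewer inputs linearly independent. Hidden biases can be included through a constant input coordinate. For $\gamma\in[1/2,1]$, let
$$f(X,\theta)=m^{-\gamma}\sum_{v=1}^m a_v\,\sigma(w_v\cdot X).$$
The initialization $\theta(0)$ is standard Gaussian in $\mathbb R^P$, where $P=m(N+1)$. Write
$$\xi_v=(a_v,w_v),\quad R_v=|\xi_v(0)|,\quad h_{vi}=w_v\cdot X_i,\quad r_i=y_i-f(X_i,\theta),\quad L=\tfrac12|r|^2.$$
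Put $\varepsilon=m^{\gamma-1}$, so that $m\varepsilon^2\ge1$. Throughout, $m$ is large. Constants $c,C>0$ do not depend on $m$, while $C_m$ may.

A *solution* is an absolutely continuous curve with
$$\dot\theta\in-m\varepsilon^2\,\partial L(\theta)\quad\text{a.e.},\tag{1}$$
where $\partial$ is the Clarke subdifferential. The prefactor only sets the unit of time. For any locally Lipschitz loss, $\partial L$ is upper semicontinuous with nonempty compact convex values, so local solutions exist from every point (Filippov, 1988, §7). The flow *branches by time $T$* if two solutions from $\theta(0)$ differ on $[0,T]$.

Put $V_s(r)=\sum_j r_js_jX_j$ and $\phi(w,r)=\sum_jr_j\sigma(w\cdot X_j)$. Every solution satisfies
$$\dot w_v=\varepsilon a_vV_{s_v}(r),\qquad \dot a_v=\varepsilon\phi(w_v,r),\tag{2}$$
with measurable slopes $s_{vi}\in[\alpha,1]$, equal to $1$ when $h_{vi}>0$ and to $\alpha$ when $h_{vi}<0$. Since $\dot h_{vi}=0$ a.e. on $\{h_{vi}=0\}$,
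$$\dot r=-G(t)r,\qquad G_{ij}=\frac1m\sum_v\big[\sigma(h_{vi})\sigma(h_{vj})+a_v^2s_{vi}s_{vj}\,X_i\cdot X_j\big].\tag{3}$$
The NTK $G$ is positive semidefinite, so $|r|$ does not increase. As $|\dot\xi_v|\le C\varepsilon|r||\xi_v|$, every solution extends to all times. Let $K=\mathbb E\,G(0)$.

**Facets.** A *facet* of $X_i^\perp$ is a connected component of $X_i^\perp\setminus\bigcup_{j\ne i}X_j^\perp$. It determines the slopes $s_j$ for $j\neq i$. Let $u^+(r)$ and $u^-(r)$ be the values of $X_i\cdot V_s(r)$ with $s_i=1$ and $s_i=\alpha$. On the two sides of the facet,
$$\dot h_{vi}=\varepsilon a_vu^\pm(r),\qquad u^+-u^-=(1-\alpha)r_i|X_i|^2.\tag{4}$$
The facet is *blocking* for $\rho\in\mathbb R^n$ if $u^+(\rho)u^-(\rho)\le0$. Let $p_i(\rho)$ be the standard Gaussian measure, within $X_i^\perp$, of the blocking facets.

We call $\rho$ *forking* if some facet of some $X_i^\perp$ has $u^+(\rho)u^-(\rho)<0$ and contains a point $w$ with $\rho_i\phi(w,\rho)>0$. Section 4 shows that this is common.

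**The time horizon.** Consider the linear forms
$$r_i,\qquad X_i\cdot V_s(r),\qquad (\Pi_kX_i)\cdot V_s(r)\qquad\big(s\in\{\alpha,1\}^n,\ k\ne i\big),\tag{5}$$
where $\Pi_k$ is the orthogonal projection onto $X_k^\perp$. Discard those that vanish identically. A vector is *regular* if none of the remaining forms vanishes at it. Let $T_*(\rho)$ be the first time at which $e^{-Kt}\rho$ is not regular. Then $T_*>0$ outside finitely many hyperplanes. A compact set $\mathcal R\subset\mathbb R^n$ and a time $T<\infty$ are *admissible* if $T<T_*(\rho)$ for all $\rho\in\mathcal R$.

We will use that, for fixed linearly independent functionals $\ell_1,\dots,\ell_k$,
$$\mathbb P\big(|\ell_j(\xi_v(0))|\le\delta_jR_v\text{ for all }j\big)\le C\delta_1\cdots\delta_k.\tag{6}$$
Indeed, this event is independent of $R_v$, so we may condition on $R_v\le1$.

**Lemma 2.1 (Estimates for all solutions).** *Let $\gamma<1$, $\mathcal R$ be compact and $T<\infty$. There are a constant $B$ and an event $\Omega\subset\{r(0)\in\mathcal R\}$, omitting probability at most $Cm^{-1/2}$ from the latter, on which every solution satisfies the following on $[0,T]$.*

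1. *$|\xi_v(t)-\xi_v(0)|\le B\varepsilon R_v$, and $h_{vi}$ has no zero unless $i\in I_v:=\{i:|h_{vi}(0)|\le B\varepsilon R_v\}$.*
2. *No $h_{vi}(0)$ is zero, $\sum_vR_v^2\le Cm$, and $\sum_{I_v\ne\emptyset}R_v^2\le Cm\varepsilon$.*
3. *$|r(t)-e^{-Kt}r(0)|\le C(\varepsilon+m^{-1/4})$. If $(\mathcal R,T)$ is admissible, each retained form (5) keeps its sign along $r(t)$ and has absolute value at least $c$.*
4. *For each $v$ there is a path $r^v$, determined by the initial values of the other neurons, with $\int_0^T|r^v|\le C$ and $\int_0^T|r-r^v|\le C\varepsilon(1+R_v^2)$.*

*Proof.* Part 1 follows from Grönwall's inequality, with $B$ depending only on the inputs and a bound for $\int_0^T|r|$. Let $\Omega$ require $r(0)\in\mathcal R$, part 2, $\max_vR_v\le\log m$ and $\|G(0)-K\|\le m^{-1/4}$. The probability bound follows from (6), Chebyshev's inequality and Gaussian tails.

Slopes change only for neurons with $I_v\neq\emptyset$, so $\|G(t)-G(0)\|\le C\varepsilon$ on $\Omega$. Duhamel's formula and compactness give part 3.

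For part 4, delete the terms of neuron $v$ from $G(0)$ and $r(0)$ to get $G^v$ and $r^v(0)$, and set $r^v(t)=e^{-G^vt}r^v(0)$. The deleted terms have size at most $CR_v^2/(m\varepsilon)\le C\varepsilon R_v^2$. Apply Duhamel's formula again. ∎

## 3 Main Results

**Theorem 3.1 (Branching threshold).**

*(a) If $\gamma<2/3$ and $(\mathcal R,T)$ is admissible, then*
$$\mathbb P\big(r(0)\in\mathcal R\text{ and the flow branches by time }T\big)\le Cm^{3\gamma-2}.$$
*If $1/2<\gamma<2/3$ and $T<T_*(y)$, the same bound holds without the condition on $r(0)$.*

*(b) Suppose that $y$ is forking, or that $\gamma=1/2$ and some vector is forking. For every $T>0$, the probability of branching by time $T$ is at least $cm^{3\gamma-2}$ if $\gamma\le2/3$, and tends to one if $\gamma>2/3$.*

At $\gamma=1/2$ the initial residual stays random as $m\to\infty$. By taking $T$ small, one can make $\mathcal R$ contain it with probability as close to one as desired.

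*Proof.* (a) Call $i$ a *ridge index* of neuron $v$ if $a_vr_i>0$, and a *valley index* if $a_vr_i<0$. We work on the event $\Omega'$ of Lemma 3.4 below, which omits probability $O(m\varepsilon^3)$.

Suppose two solutions agree up to time $\tau<T$. By that lemma, whenever $h_{vi}(\tau)=0$, either $i$ is a valley index throughout, or both solutions leave this boundary at once on the same side. For a short time after $\tau$, their slopes can therefore differ only at valley indices. Lemma A.1 gives $\frac d{dt}|\theta-\theta'|^2\le C_m|\theta-\theta'|^2$, so they agree beyond $\tau$. Hence they agree on $[0,T]$.

If $\gamma>1/2$, take $\mathcal R$ to be a small closed ball around $y$. Since $\mathbb E|r(0)-y|^{2k}=O(m^{k(1-2\gamma)})$ for every $k$, the probability that $r(0)\notin\mathcal R$ decays faster than any power of $m$.

(b) Let $\rho$ be forking, with $\rho=y$ if $\gamma>1/2$, and let $i,w^*$ be as in the definition. Negating all labels and output weights if necessary, assume $\rho_i<0$. By (4), $u^+(\rho)<0<u^-(\rho)$, and also $\phi(w^*,\rho)<0$. Choose $\beta\in(0,1)$ so that, whenever $|w-w^*|\le2\beta$ and $|r-\rho|\le3\beta$, the point $w$ lies on no $X_j^\perp$ with $j\neq i$, and
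$$-u^+(r),\quad u^-(r),\quad-\phi(w,r)\quad\text{all lie in }[\beta,1/\beta].$$
Let $H$ be the event that $|r(0)-\rho|\le2\beta$ and $\sum_vR_v^2\le3(N+1)m$. On $H$, equation (3) gives $|\dot r|\le C$ for $t\le1$, even when $\gamma=1$. Fix $t_1\in(0,\min(T,1)]$, independent of $m$, so that on $[0,t_1]$ we have $|r-\rho|\le3\beta$ and every neuron with $R_v\le|w^*|+2$ moves by at most $\beta$.

Put $b=\beta t_1/4$. Call $v$ a *candidate* if
$$|w_v(0)-w^*|\le\beta,\qquad b\varepsilon\le a_v(0)\le2b\varepsilon,\qquad|h_{vi}(0)|\le\tfrac12\beta^2b^2\varepsilon^2.$$
Neurons are candidates independently, each with probability $q\asymp\varepsilon^3$.

Suppose $H$ holds and $v$ is a candidate, and follow any solution. Since $-\dot a_v\in[\varepsilon\beta,\varepsilon/\beta]$, the weight $a_v$ vanishes at a time $\tau\le t_1/2$, and $\int_0^\tau a_v\ge\beta b^2\varepsilon/2$. Before $\tau$ we have $\frac d{dt}|h_{vi}|\le-\varepsilon\beta a_v$ wherever $h_{vi}\ne0$. Thus $h_{vi}(\tau)=0$.

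Define $L^+$ and $L^-$ by replacing the single term $\sigma(h_{vi})$ in $L$ with $h_{vi}$ and $\alpha h_{vi}$ respectively. Continue from $\theta(\tau)$ by a solution for $L^\pm$. For a short time $a_v<0$, so $\dot h_{vi}=\varepsilon a_vu^\pm$ has sign $\pm$. The continuation thus lies in the open set $\{\pm h_{vi}>0\}$, where $L^\pm=L$. Both continuations solve (1), and the flow branches.

If $\gamma>2/3$, then $\mathbb P(H)\to1$ and $(1-q)^m\to0$, which proves the claim.

If $\gamma\le2/3$, let $A_v$ be the event that $H$ holds and $v$ is a candidate. A candidate contributes $O(1/m)$ to $r(0)$. The law of large numbers and the central limit theorem, applied to the other neurons, therefore give $\mathbb P(A_v)\ge cq$. For $\gamma=1/2$ this uses that the limiting Gaussian is nondegenerate, which holds because the functions $\sigma(w\cdot X_j)$ have distinct kinks and so are linearly independent. Also $\mathbb P(A_v\cap A_{v'})\le q^2$ for $v\neq v'$. Since $mq\le C$, the second moment inequality gives
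$$\mathbb P\Big(\bigcup_vA_v\Big)\ge\frac{(cmq)^2}{mq+(mq)^2}\ge c'm\varepsilon^3.\qquad∎$$

**Corollary 3.2 (Extension to all of training).** *Suppose the least eigenvalue $\lambda$ of $K$ is positive and simple, with a regular unit eigenvector $e$. For $y$ in a sufficiently narrow open cone around $e$ and $1/2<\gamma<2/3$, the probability that the flow ever branches is at most $Cm^{3\gamma-2}$.*

*Proof.* Take a closed circular cone around $e$ whose nonzero vectors are regular. By the spectral gap, there is $\delta\in(0,\lambda/2)$ such that (3) preserves this cone and gives $|r(t)|\le e^{-\lambda t/2}|r(0)|$ as long as $\|G-K\|\le\delta$.

Let $\mathcal R$ be a closed ball around $y$ in the interior of the cone. Choose $B$ in Lemma 2.1 from the bound $B_0=1+2\max_{\mathcal R}|\rho|/\lambda$. On $\Omega$, as long as $\int_0^t|r|\le B_0$ we have $\|G-K\|\le\delta$, and hence $\int_0^t|r|\le B_0-1$. So these bounds hold for all time.

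Consequently parts 1 and 2 of Lemma 2.1, and the constancy of signs, hold on $[0,\infty)$. So does part 4, because $G^v\succeq(\lambda/2)I$. The proofs of Lemma 3.4 and Theorem 3.1(a) use nothing else. ∎

We next measure the failure of invertibility. Define
$$D(\rho)=\frac{1-\alpha}{2\pi}\sum_{i=1}^np_i(\rho)\,|X_i|\int_0^T\big|(e^{-Kt}\rho)_i\big|\,dt.$$

**Theorem 3.3 (Dimension of the trained weights).** *Let $\gamma<2/3$, $(\mathcal R,T)$ be admissible and $\delta>0$. There is an event $E\subset\{r(0)\in\mathcal R\}$, omitting probability $o(1)$, on which the solution is unique on $[0,T]$ and which has the following properties. Let $S$ be the number of pairs $(v,i)$ with $h_{vi}(T)=0$.*

*(a) On $E$, we have $|m^{-\gamma}S-D(r(0))|\le\delta$, and $\theta(T)$ lies in one of finitely many fixed subspaces of codimension $S$.*

*(b) If a Borel set $A\subset\mathbb R^P$ has Hausdorff dimension less than $P-k-\delta m^\gamma$, then $\mathbb P(E,\ S=k,\ \theta(T)\in A)=0$.*

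In particular, for $1/2<\gamma<2/3$ and $T<T_*(y)$, the law of $\theta(T)$ has dimension $P-(D(y)+o(1))m^\gamma$ after discarding mass $o(1)$.

*Proof.* We restrict to $\Omega'$. By (6) and Markov's inequality, we may also require that the number $Q$ of neurons with $|I_v|=2$ is at most $m\varepsilon^{3/2}=o(m^\gamma)$.

(a) Consider a neuron with $I_v\subset\{i\}$ whose output weight keeps its sign. Its slopes for $j\ne i$ are constant and define $u^\pm$. If $u^+u^->0$, then $h_{vi}(T)=0$ requires $h_{vi}(0)$ to equal one of the two numbers $-\varepsilon\int_0^Ta_vu^\pm$. If $u^+u^-\le0$, then (4) shows that $h_{vi}(T)=0$ exactly when $a_vr_i<0$ and
$$-\varepsilon\int_0^Ta_vu^-(r)\,dt\ \le\ h_{vi}(0)\ \le\ -\varepsilon\int_0^Ta_vu^+(r)\,dt.\tag{7}$$

Take a finite $\eta$-net of $\mathcal R$, with $\eta$ so small that points of $\mathcal R$ within distance $\eta$ give the same signs in (5). Let $\rho$ be a net point within $\eta$ of $r(0)$. Replacing $a_v(t)$ by $a_v(0)$ and $r(t)$ by $e^{-Kt}\rho$ moves the endpoints in (7) by at most $C\eta\varepsilon R_v$.

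We now compute probabilities for fixed $\rho$. By (4), the modified interval has length
$$\varepsilon(1-\alpha)|a_v(0)||X_i|^2\int_0^T|(e^{-Kt}\rho)_i|\,dt.$$
The variables $a_v(0)$, $\Pi_iw_v(0)$ and $h_{vi}(0)$ are independent. The last has density $(2\pi)^{-1/2}|X_i|^{-1}$ at zero, and $\mathbb E\big[|a_v(0)|;\ a_v(0)\rho_i<0\big]=(2\pi)^{-1/2}$. Outside an event of probability $O(\varepsilon^2)$, a neuron this close to $X_i^\perp$ has $I_v\subset\{i\}$ and has the slopes of the facet containing $\Pi_iw_v(0)$. Summing over $i$ and over blocking facets, the modified condition has probability $\varepsilon(D(\rho)+o(1))$.

Starting within $C\eta\varepsilon R_v$ of a modified endpoint has probability $O(\eta\varepsilon)$. This also covers the case $u^+u^->0$. It covers neurons whose output weight vanishes too, since their modified intervals have length $O(\varepsilon^2R_v)$.

Since $m\varepsilon\to\infty$, Chebyshev's inequality controls these binomial counts simultaneously over the net. Taking $\eta$ small gives the estimate on $S$ outside probability $o(1)$, and we include it in $E$. The $S$ equations $h_{vi}=0$ are independent because $|I_v|\le2$.

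(b) By Lemma A.2, the initializations in question lie in finitely many Lipschitz images of subsets of $A\times\mathbb R^d$, with $d\le k+(N+7)Q\le k+\delta m^\gamma$. These images have Hausdorff dimension less than $P$, so they are null. ∎

It remains to describe how neurons meet ridges.

**Lemma 3.4 (Ridges are crossed).** *Let $\gamma<2/3$ and $(\mathcal R,T)$ be admissible. There is $\Omega'\subset\Omega$ with $\mathbb P(\Omega\setminus\Omega')\le Cm\varepsilon^3$ on which $|I_v|\le2$ for all $v$, and the following holds along every solution on $[0,T]$.*

*If neuron $v$ meets a boundary, then $a_v$ never vanishes. For each of its ridge indices $i$, the function $h_{vi}$ has at most three zeros. Immediately after a zero $\tau<T$, every solution agreeing with this one up to $\tau$ lies strictly on the side opposite to the side of arrival.*

*Proof.* We first remove three events, each of probability $O(\varepsilon^3)$ per neuron.

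*(A) $|I_v|\ge3$.* The bound is (6).

*(B) Along some solution, $a_v$ has a zero and some $h_{vi}$ has a zero.* Then $|a_v|\le2B\varepsilon R_v$ throughout, so (2) gives $|h_{vi}(0)|\le C\varepsilon^2R_v$. Apply (6) to $a_v(0)$ and $h_{vi}(0)$.

*(C) Along some solution, two coordinates $h_{vi},h_{vj}$ vanish at the first time $\tau$ at which $v$ meets a boundary.* The slopes $s$ are constant before $\tau$. With $U(r)=(X_i\cdot V_s(r),X_j\cdot V_s(r))$, Lemma 2.1 gives
$$(h_{vi},h_{vj})(0)=-\varepsilon a_v(0)\int_0^\tau U(r^v)\,dt+O\big(\varepsilon^2(1+R_v)^3\big).$$
Fix $i,j,s$. Condition on the other neurons and on the component of $\xi_v(0)$ orthogonal to $(0,X_i)$ and $(0,X_j)$. Call its norm $R'$; then $R_v\le2R'$ because $i,j\in I_v$. The left side has bounded conditional density in $\mathbb R^2$. It must lie within $C\varepsilon^2(1+R')^3$ of a fixed curve of length at most $C\varepsilon R'$, which has probability at most $C\varepsilon^3(1+R')^6$. Integrate, and sum over $i,j,s$.

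Let $\Omega'$ be what remains. Fix a neuron that meets a boundary, and drop the subscript $v$. By (B), $a$ keeps its sign. We take $I_v=\{1,2\}$; with a single index only Case 1 below occurs, and at most once. By Lemma 2.1(3), in each open quadrant of the $(h_1,h_2)$-plane the signs of $\dot h_1$ and $\dot h_2$ are fixed, possibly zero.

We treat the zeros of the ridge coordinates by induction, in order of time. Let $2$ be a ridge index, $h_2(\tau)=0$, and $h_2<0$ just before $\tau$. Arrival from the positive side is symmetric.

*Case 1: $h_1(\tau)\ne0$.* Arrival forces $au^->0$ on this facet. By (4), $au^+>au^-$. Every continuation therefore crosses to $h_2>0$, and this half-axis can be crossed in that direction only.

*Case 2: $h_1(\tau)=0$.* Suppose first that $h_1\neq0$ just before $\tau$. Then $|h_1|$ and $|h_2|$ both strictly decrease in the quadrant of arrival. Going backwards in time, the neuron has been in that quadrant since time $0$. This is event (C), which we removed.

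So zeros of $h_1$ accumulate at $\tau$ from the left. While $h_2<0$, the function $h_1$ is monotone on each interval where it is nonzero, so it cannot leave zero and return. Hence $h_1\equiv0$ just before $\tau$, and by induction $1$ is a valley index. Let $u_1^\pm$ belong to the facet of $X_1^\perp$ with $s_2=\alpha$. Then
$$au_1^+\le0\le au_1^-\tag{8}$$
at these times, and therefore at all times.

Write $h_2=z+\mu h_1$, where $z=w\cdot\Pi_1X_2$ and $\mu=X_1\cdot X_2/|X_1|^2$. The velocity $\dot z=\varepsilon a(\Pi_1X_2)\cdot V_s(r)$ does not depend on $s_1$. It is positive for $s_2=\alpha$, because the neuron arrived, and it increases with $s_2$, because $ar_2>0$. Thus $z>0$ after $\tau$ along every continuation. Moreover, wherever $\mu h_1<0$, inequality (8) gives
$$\mu\dot h_1=\varepsilon\mu\,au_1^{\operatorname{sgn}h_1}+\varepsilon ar_2(s_2-\alpha)\mu^2|X_1|^2\ge0.$$
So $\mu h_1\ge0$ after $\tau$. Hence $h_2>0$ for the rest of the interval, and this zero is the last.

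Finally, $h_2$ cannot have three consecutive zeros as in Case 1. They would alternate in direction, hence between the two half-axes, so the neuron would circle the origin. Then $\dot h_1$ would have one strict sign in both quadrants with $h_2>0$, and the opposite sign in both with $h_2<0$. The same would hold with the indices exchanged. By (2), this requires
$$|r_2||X_1\cdot X_2|>|r_1||X_1|^2\quad\text{and}\quad|r_1||X_1\cdot X_2|>|r_2||X_2|^2.$$
Their product contradicts the Cauchy–Schwarz inequality. So each ridge coordinate has at most three zeros, and the induction terminates. ∎

## 4 Examples

We verify the hypotheses in three settings, and then show that the horizon matters.

**Non-orthogonal inputs.** *If $n\ge3$ and the inputs are not pairwise orthogonal, the forking vectors form a nonempty open cone.*

Choose distinct $i,j,k$ with $X_i\cdot X_j\ne0$. Pick $w$ in a facet of $X_i^\perp$ such that $(w\cdot X_j,w\cdot X_k)$ has positive entries and is not parallel to $(X_i\cdot X_j,X_i\cdot X_k)$. Take $\rho$ supported on $\{i,j,k\}$ with $\rho_i=1$, and solve
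$$\rho_j\,X_i\cdot X_j+\rho_k\,X_i\cdot X_k=-\tfrac{1+\alpha}2|X_i|^2,\qquad\phi(w,\rho)=1.$$
Then $u^\pm=\pm\frac{1-\alpha}2|X_i|^2$, so $\rho$ is forking. At NTK scaling, the lower bound $cm^{-1/2}$ therefore holds for these inputs and all labels.

**Random data.** *If the inputs are $\mathcal N(0,I_N/N)$ and the labels are $\mathcal N(0,1)$, all independent, and $n/N\to\kappa\in(0,\infty)$ as $N\to\infty$, then $y$ is forking with probability tending to one.*

Fix $k$, and choose a unit vector $w\perp X_1,\dots,X_k$ depending only on those inputs. Let $V=\sum_{j>k}y_js_jX_j$, with the slopes at $w$. Condition on $X_1,\dots,X_k$ and on $y_j,\,w\cdot X_j$ for $j>k$. This fixes $\phi(w,y)$, which is nonzero with probability tending to one. The vector $(X_i\cdot V)_{i\le k}$ is then centered Gaussian, with covariance tending to $\frac12\kappa(1+\alpha^2)I_k$.

For each $i\le k$, move $w$ slightly into a facet of $X_i^\perp$. There,
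$$u^+=X_i\cdot V+y_i+o(1),\qquad u^-=X_i\cdot V+\alpha y_i+o(1)$$
in probability. This gives $k$ asymptotically independent trials of the forking condition, each with a success probability $p>0$ independent of $k$. Let $k\to\infty$.

**A sharp threshold for all of training.** Take two unit inputs at angle $\pi-\psi$, with $\psi>0$ small, and $y=(1,1)$. Gaussian integration gives $K_{11}=K_{22}=1+\alpha^2$ and
$$K_{12}=(1+\alpha^2)\,g(\pi-\psi)-2\alpha\,g(\psi),\qquad g(x)=\frac{\sin x+2(\pi-x)\cos x}{2\pi}.$$
For small $\psi$ we have $-K_{11}<K_{12}<0$ and $\cos\psi>\alpha$. So $y$ is a regular eigenvector for a simple, positive least eigenvalue. On the facet of $X_1^\perp$ with $w\cdot X_2>0$,
$$u^+=1-\cos\psi>0,\qquad u^-=\alpha-\cos\psi<0,\qquad y_1\phi(w,y)>0.$$
These properties persist under perturbation. On an open set of datasets, the probability that the flow ever branches is therefore of order $m^{3\gamma-2}$ for $1/2<\gamma<2/3$, and tends to one for $\gamma>2/3$.

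**The horizon cannot be dropped for ReLU.** Let $\alpha=0$ and $1/2<\gamma<1$, and keep these two inputs. Take $y=(-\eta,1)$ with $\eta>0$ small. Since $K_{12}<0$, the coordinate $(e^{-Kt}y)_1$ starts negative and becomes positive.

With probability tending to one, some neuron of bounded norm starts with $a\in[1,2]$, $h_2<-1$ and $0<h_1<c\varepsilon$. It reaches $h_1=0$ while $r_1<0$. Keeping it frozen afterwards gives a solution, since it is a limit of inactive neurons and $\partial L$ has closed graph. Along that solution, $r_1$ becomes positive by Lemma 2.1(3). Continuing from such a time with $L^+$ gives a second solution. So the flow eventually branches with probability tending to one.

## 5 Conclusion and Future Directions

Random initialization does not make gradient flow almost surely unique or invertible. In wide shallow networks, about $m^\gamma$ neurons are caught on activation boundaries, and each costs the trained law one dimension to leading order. Uniqueness survives this collapse up to the scaling $\gamma=2/3$.

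Three questions remain open. For leaky ReLU, we do not know whether the upper bound extends past $T_*$ for almost all labels. At $\gamma=2/3$, we have not determined the limiting probability of branching. For deeper networks or vector outputs, the exponent may differ, since a valley is no longer reversed by the sign of a single weight.

## A Auxiliary Results

For two solutions $\theta,\theta'$, we write $\Delta$ for the difference of corresponding quantities. Unprimed quantities refer to $\theta$.

**Lemma A.1.** *For two solutions starting in $\Omega$, almost everywhere,*
$$\frac d{dt}|\Delta\xi_v|\le C\varepsilon\Big(|\Delta\xi_v|+R_v|\Delta r|+R_v\sum_{i:\,a_vr_i>0}|\Delta s_{vi}|\Big).$$

*Proof.* By (2),
$$\Delta w_v\cdot\Delta\dot w_v=\varepsilon\sum_i\big[a_vr_i\,\Delta s_{vi}+\Delta(a_vr_i)\,s'_{vi}\big]\Delta h_{vi}.$$
Convexity of $\sigma$ gives $\Delta s_{vi}\,\Delta h_{vi}\ge0$, so the first term can be dropped when $a_vr_i\le0$. Both $|\Delta(a_vr_i)|$ and $|\Delta\phi(w_v,r)|$ are at most $C(|\Delta\xi_v|+R_v|\Delta r|)$. ∎

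**Lemma A.2.** *Let $Q$ be the number of neurons with $|I_v|=2$. The event $\Omega'$ splits into finitely many classes. On each, $\theta(0)$ is a Lipschitz function of $\theta(T)$ and of a vector $Z$ with at most $S+(N+7)Q$ entries.*

*Proof.* Classify initializations by the following finite data:

- the signs of the forms (5) at $r(0)$, and of all $a_v(0)$ and $h_{vi}(0)$;
- the sets $I_v$, the value of $S$, and the set of neurons that meet a boundary;
- the number of zeros of each ridge coordinate of those neurons.

Neurons that meet a boundary are of three kinds. A *corner* neuron has $|I_v|=2$; we record in $Z$ its initial value and the at most six zeros of its ridge coordinates. A *caught* neuron has $I_v=\{i\}$ and $u^+u^-\le0$; we record $h_{vi}(0)$. Its index is a valley index and it stays on the boundary, so there are at most $S$ of these. The remaining neurons are *crossing*, and we record nothing.

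Take two solutions in one class, and put
$$d=|\Delta\theta(T)|+|\Delta Z|,\qquad J(t)=\int_t^T|\Delta r|.$$
A neuron that meets no boundary has the same constant slopes in both solutions. Grönwall's inequality, backwards from $T$, gives
$$|\Delta\xi_v(t)|\le Cd+C\varepsilon R_vJ(t).\tag{9}$$
We claim that every other neuron satisfies
$$\sup_t|\Delta\xi_v(t)|\le C_md+C\varepsilon R_vJ(0).\tag{10}$$

For a corner neuron, the ridge slopes differ only between corresponding zeros, for a total time at most $Cd$. So (10) follows from Lemma A.1, forwards from time $0$.

Now let $I_v=\{i\}$, and write $h=h_{vi}$. It suffices to bound both $\Delta(a_v,\Pi_iw_v)$ and $\Delta h$ by
$$Cd+C\varepsilon\big(\sup_t|\Delta\xi_v|+R_vJ(0)\big),\tag{11}$$
since the supremum can then be absorbed. The equations for $(a_v,\Pi_iw_v)$ do not involve $s_{vi}$, so integrating them backwards gives (11). For a caught neuron, the sign argument of Lemma A.1 gives
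$$\tfrac d{dt}|\Delta h|\le C\varepsilon(|\Delta a_v|+R_v|\Delta r|),$$
and we integrate forwards from the recorded value.

For a crossing neuron, $u^+$ and $u^-$ have the same sign and are bounded away from zero. Hence the map $\chi_t(x)=x/u^{\operatorname{sgn}x}(r(t))$, with $\chi_t(0)=0$, is uniformly bi-Lipschitz. Since $|\dot r|\le C$, the derivative $\partial_t\chi_t$ is uniformly Lipschitz in $x$. Set $\zeta=\chi_t(h)$ and $\zeta'=\chi_t(h')$. Each of $h,h'$ vanishes only once, so almost everywhere
$$\dot\zeta=\varepsilon a_v+(\partial_t\chi_t)(h),\qquad\dot\zeta'=\varepsilon a_v'\,\frac{u^{\operatorname{sgn}h'}(r')}{u^{\operatorname{sgn}h'}(r)}+(\partial_t\chi_t)(h').$$
Thus $|\Delta\dot\zeta|\le C|\Delta\zeta|+C\varepsilon(|\Delta a_v|+R_v|\Delta r|)$. Grönwall's inequality backwards gives (11), and (10) is proved.

Finally, (9), (10) and Lemma 2.1(2) give
$$|\Delta r(t)|\le\frac C{m\varepsilon}\sum_v(R_v+R_v')\,|\Delta\xi_v(t)|\le C_md+CJ(t)+C\varepsilon J(0).$$
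One more application of Grönwall's inequality yields $J(0)\le C_md+C\varepsilon J(0)$. For large $m$ this gives $J(0)\le C_md$. By (9) and (10), $|\Delta\theta(0)|\le C_md$. ∎
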